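# A VARIATIONAL PRINCIPLE FOR SADDLE POINTS UNDER A SHARP DINI CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $K$ be a real-valued convex-concave function on a product of closed convex subsets of Banach spaces, lower semi-continuous in the first variable and upper semi-continuous in the second. Let $\gamma(r)$ be the supremum of its duality gaps over products of closed convex sets of diameter at most $r$. We prove that if $\gamma(r)/r^2$ is integrable at $0$, then sufficiently good approximate saddle points of $K$ lie close to exact saddle points of small linear perturbations of $K$, and the subdifferential operator of $K$ is maximal monotone. Neither compactness nor reflexivity is assumed. Among the bounds $\gamma(r)\le r\omega(r)$ with $\omega$ concave and non-decreasing, the integral condition is sharp inside every pair of bounded closed convex sets neither of which is weakly compact.

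Two characterizations follow. On a product of two closed convex sets, every Lipschitz convex-concave function with a value acquires a saddle point after arbitrarily small Lipschitz perturbations if and only if one of the sets is boundedly weakly compact. Rockafellar's maximality theorem for closed proper saddle functions holds on $X\times Y$ if and only if $X$ or $Y$ is reflexive.

## 1. INTRODUCTION

The principles of Brøndsted-Rockafellar [4], Ekeland [6] and Borwein-Preiss [3] turn an approximate minimum point into an exact minimum point of a slightly perturbed function. They use completeness in place of compactness. Georgiev [7] proved a parametric Borwein-Preiss principle for convex functions, later developed in [17] and [5]. He deduced that a convex game has a Nash equilibrium after small convex perturbations if all strategy sets but one are compact ([7], Theorem 4.1). For two players with opposite interests, this is a perturbed form of Sion's minimax theorem [16].

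We ask whether the remaining compactness assumption can be removed. Without it, a convex-concave function need not have a value, as Wald's game of naming the larger integer shows [18] (see [15] for the relation between values and weak compactness). So the question for a variational principle is the following. *If arbitrarily good approximate saddle points exist, does an arbitrarily small perturbation have an exact one?*

The closest earlier results rely on reflexivity. Rockafellar [14] proved that the subdifferential operator of a closed proper saddle function is maximal monotone when one of the two spaces is reflexive. Gossez [8] and McLinden [13] obtained approximation theorems of Brøndsted-Rockafellar and Ekeland type covering that setting. Kamburova, Marinov and Zlateva [10] need no compactness, but their perturbations are small only in the supremum norm, so they give no first order information.

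We show that the answer is governed by how fast the duality gap of the function $K$ tends to zero on small sets. Let $\gamma_K(r)$ be the supremum of these gaps at diameter $r$. We prove a variational principle for saddle points in arbitrary Banach spaces, in which the usual bound of order $\varepsilon/\lambda$ on the perturbation is increased by a multiple of
$$\int_0^{4\lambda}\frac{\gamma_K(r)}{r^2}\,dr$$
(Theorem 3.1). Here $K$ is real-valued and separately semi-continuous on a product of closed convex sets. Convergence of this integral at $0$ also implies maximal monotonicity (Theorem 3.3). Weak compactness of one set gives $\gamma_K=0$, and that case should be regarded as essentially known.

The integral condition cannot be weakened. Suppose that neither set is boundedly weakly compact, and let $\omega$ be concave and non-decreasing with $\int_0^1\omega(r)\,dr/r=\infty$. On suitable closed convex subsets we construct a Hölder continuous convex-concave function which has a value, satisfies $\gamma_K(r)\le r\omega(r)$, and has empty subdifferential everywhere (Theorem 4.1). For example, gaps of order $r/\log^{1+\delta}(1/r)$ with $\delta>0$ are always harmless, while gaps of order $r/\log(1/r)$ need not be.

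As an application we determine the pairs of closed convex sets on which the question above has a positive answer for all Lipschitz functions: one of the sets must be boundedly weakly compact (Theorem 5.2). We also show that the reflexivity assumption in Rockafellar's theorem is necessary for every pair of spaces (Corollary 5.3). We know of no earlier proof of its necessity.

The positive results rest on Lemma 2.1, which says that adding convex terms for the individual players does not increase $\gamma_K$. This permits an iteration in the spirit of [3] (compare [12] for monotone operators), with an error at each scale. The counterexample superposes truncated copies of Wald's game at all dyadic scales. The matrix of that game is, up to sign, Gossez's skew operator [9].

## 2. LOCAL DUALITY GAPS

Throughout, $X$ and $Y$ are real Banach spaces and $C\subset X$, $D\subset Y$ are non-empty closed convex sets. We give $X\times Y$ the norm $\|x\|+\|y\|$, so the dual norm is $\max\{\|x^*\|,\|y^*\|\}$. Closed balls are denoted by $B(x,r)$. A set is *boundedly weakly compact* if its intersections with closed balls are weakly compact.

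A *saddle function on $C\times D$* is a function $K:C\times D\to\mathbb R$ such that each $K(\cdot,y)$ is convex and lower semi-continuous, and each $K(x,\cdot)$ is concave and upper semi-continuous. It *has a value* if $\inf_C\sup_DK=\sup_D\inf_CK\in\mathbb R$. We use Sion's theorem [16] in the following form: these two quantities are equal if $C$ or $D$ is weakly compact.

For $z=(x,y)$ and $w=(u,v)$ in $C\times D$ put
$$\Phi_K(z,w)=K(x,v)-K(u,y),\qquad G_K(z)=\sup_{w\in C\times D}\Phi_K(z,w).$$
Then $\Phi_K(z,w)=-\Phi_K(w,z)$, and $\Phi_K$ is lower semi-continuous in $z$ and concave in $w$. The saddle points of $K$ are the zeros of $G_K\ge0$, and $K$ has a value if and only if $\inf G_K=0$.

The *subdifferential operator* of $K$ is
$$T_K(x,y)=\partial[K(\cdot,y)](x)\times\partial[-K(x,\cdot)](y),\qquad (x,y)\in C\times D,$$
where both convex functions are extended by $+\infty$. Outside $C\times D$ we put $T_K=\emptyset$. For $z\in C\times D$, we have $z^*=(x^*,y^*)\in T_K(z)$ if and only if
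$$\Phi_K(z,w)\le\langle z^*,z-w\rangle\qquad\forall w\in C\times D.\tag{1}$$
In particular $T_K$ is monotone. Condition (1) says that $z$ is a saddle point of the linear perturbation
$$K^{z^*}(u,v)=K(u,v)-\langle x^*,u\rangle+\langle y^*,v\rangle .$$

For $\varepsilon,\mu\ge 0$, call $z\in C\times D$ an *$(\varepsilon,\mu)$-saddle point* if
$$\Phi_K(z,w)\le\varepsilon+\mu\|w-z\|\qquad\forall w\in C\times D.$$
Thus $(x,y)$ is a $(0,\mu)$-saddle point exactly when
$$K(x,y)\le K(u,y)+\mu\|u-x\|,\qquad K(x,v)\le K(x,y)+\mu\|v-y\|\tag{2}$$
for all $u\in C$, $v\in D$. By the Moreau-Rockafellar sum rule, this is equivalent to $T_K(x,y)$ containing an element of norm at most $\mu$.

For non-empty bounded closed convex sets $P\subset C$ and $Q\subset D$ put
$$\operatorname{gap}(K;P,Q)=\inf_P\sup_QK-\sup_Q\inf_PK.$$
Both terms are finite, because a lower semi-continuous convex function is bounded below on bounded sets. Define
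$$\gamma_K(r)=\sup\{\operatorname{gap}(K;P,Q):\ \operatorname{diam}P\le r,\ \operatorname{diam}Q\le r\}\in[0,\infty].$$
This function is non-decreasing, and restricting $K$ to smaller closed convex sets does not increase it.

**Lemma 2.1.** *Let $K$ be a saddle function on $C\times D$, and let $f:C\to\mathbb R$, $g:D\to\mathbb R$ be convex and lower semi-continuous. Then $L(x,y)=K(x,y)+f(x)-g(y)$ satisfies $\gamma_L\le\gamma_K$.*

*Proof.* We may add the two terms one at a time, so by symmetry assume $g=0$. Let $P,Q$ have diameter at most $r$. Take $\alpha>\sup_Q\inf_PL$, put $\beta=\inf_P\sup_QL$, and fix $y_0\in Q$.

For each finite set $F\subset Q$ containing $y_0$, Sion's theorem on $P\times\operatorname{conv}F$ gives $x_F\in P$ such that
$$K(x_F,y)+f(x_F)<\alpha\qquad\forall y\in F.$$
Both $f$ and $K(\cdot,y_0)$ are bounded below on $P$. Hence the net $(f(x_F))_F$, directed by inclusion, is bounded. Let $t$ be one of its cluster points.

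For $\theta>0$, the set $P'=\{x\in P:f(x)\le t+\theta\}$ is non-empty, closed and convex. Each $y\in Q$ belongs to some $F$ with $|f(x_F)-t|<\theta$, and therefore
$$\sup_Q\inf_{P'}K\le\alpha-t+\theta.$$
On the other hand, $\sup_QK(x,\cdot)\ge\beta-f(x)\ge\beta-t-\theta$ for $x\in P'$. Thus $\gamma_K(r)\ge\beta-\alpha-2\theta$. Letting $\theta\to0$ and $\alpha\to\sup_Q\inf_PL$ completes the proof. $\square$

*Remark 2.2.* By Sion's theorem, $\gamma_K=0$ if $C$ or $D$ is boundedly weakly compact. The same holds, for arbitrary $C$ and $D$, if $K(x,y)=K_0(Wx,y)$, where $W:X\to Z$ is a weakly compact operator and $K_0$ is a Lipschitz saddle function on $Z\times D$.

Next let $H$ be a saddle function such that, for some $M,\alpha>0$,
$$|H(x,y)-H(x',y)-H(x,y')+H(x',y')|\le M\|x-x'\|\,\|y-y'\|^\alpha .$$
A bounded bilinear form is an example. If $P,Q$ have diameter at most $r$ and $(x',y')\in P\times Q$, then on $P\times Q$ the function $H$ differs from $H(x,y')+H(x',y)-H(x',y')$ by at most $Mr^{1+\alpha}$. Lemma 2.1 gives
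$$\gamma_{K+H}(r)\le\gamma_K(r)+2Mr^{1+\alpha}.$$
Consequently the results of Section 3 apply, in all Banach spaces, to sums of the form $K_0(Wx,y)+H(x,y)+f(x)-g(y)$.

The next lemma is one step of the iteration.

**Lemma 2.3.** *Let $z$ be an $(\varepsilon,\mu)$-saddle point of a saddle function $K$, let $r>0$, and let $\eta>\gamma_K(4r)$. Then $K$ has an $\big(\eta,\ \mu+(\varepsilon+2\eta)/r\big)$-saddle point $z'$ with $\|z'-z\|\le r$.*

*Proof.* Write $z=(x,y)$, and put $m=\mu+(\varepsilon+\eta)/r$ and
$$R=(C\cap B(x,2r))\times(D\cap B(y,2r)).$$
By Lemma 2.1, the gap of $K(u,v)+m\|u-x\|-m\|v-y\|$ on $R$ is less than $\eta$. So there is $z'\in R$ such that
$$\Phi_K(z',w)+m\|z'-z\|-m\|w-z\|\le\eta\qquad\forall w\in R.\tag{3}$$
We have $\Phi_K(z',z)=-\Phi_K(z,z')\ge-\varepsilon-\mu\|z'-z\|$. Taking $w=z$ in (3) therefore gives $(m-\mu)\|z'-z\|\le\varepsilon+\eta$, that is, $\|z'-z\|\le r$.

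Let $w\in C\times D$ and $d=\|w-z'\|$. If $d\le r$, then $w\in R$, and (3) gives $\Phi_K(z',w)\le\eta+md$. If $d>r$, apply this estimate to $w'=z'+(r/d)(w-z')$. Since $\Phi_K(z',\cdot)$ is concave and vanishes at $z'$,
$$\Phi_K(z',w)\le\frac dr\,\Phi_K(z',w')\le\Big(m+\frac\eta r\Big)d .$$
In both cases $\Phi_K(z',w)\le\eta+(m+\eta/r)d$. $\square$

## 3. VARIATIONAL PRINCIPLE FOR SADDLE POINTS

**Theorem 3.1.** *Let $K$ be a saddle function on $C\times D$, let $\varepsilon,\lambda>0$, and suppose that*
$$I:=\int_0^{4\lambda}\frac{\gamma_K(r)}{r^2}\,dr<\infty .$$
*If $z_0\in C\times D$ satisfies $G_K(z_0)<\varepsilon$, then there exist $\bar z\in C\times D$ and $z^*\in X^*\times Y^*$ such that $\bar z$ is a saddle point of $K^{z^*}$ and*
$$\|\bar z-z_0\|\le\lambda,\qquad \|z^*\|\le\frac{2\varepsilon}{\lambda}+32I .$$

*Proof.* Put $\varepsilon_0=G_K(z_0)$ and $\mu_0=0$, and choose $\theta>0$ with $2\varepsilon_0/\lambda+8\theta\le2\varepsilon/\lambda$. For $n\ge0$ define
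$$r_n=2^{-n-1}\lambda,\qquad \varepsilon_{n+1}=\gamma_K(4r_n)+2^{-n}\theta r_n,\qquad \mu_{n+1}=\mu_n+\frac{\varepsilon_n+2\varepsilon_{n+1}}{r_n}.$$
Since $\gamma_K$ is non-decreasing,
$$\sum_{n\ge0}\frac{\gamma_K(4r_n)}{r_n}\le8\sum_{n\ge0}\int_{4r_n}^{8r_n}\frac{\gamma_K(r)}{r^2}\,dr=8I.$$
Hence $\varepsilon_n\to0$, and $\mu_n$ increases to
$$\mu=\frac{\varepsilon_0}{r_0}+4\sum_{n\ge0}\frac{\varepsilon_{n+1}}{r_n}\le\frac{2\varepsilon_0}\lambda+32I+8\theta\le\frac{2\varepsilon}\lambda+32I.$$

Starting from $z_0$, Lemma 2.3 produces $(\varepsilon_n,\mu_n)$-saddle points $z_n$ with $\|z_{n+1}-z_n\|\le r_n$. They converge to a point $\bar z\in C\times D$ with $\|\bar z-z_0\|\le\lambda$. For every $w\in C\times D$,
$$\Phi_K(\bar z,w)\le\liminf_n\Phi_K(z_n,w)\le\mu\|w-\bar z\|.$$
So $\bar z$ is a $(0,\mu)$-saddle point, and $T_K(\bar z)$ contains an element $z^*$ of norm at most $\mu$. $\square$

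*Remark 3.2.* The perturbation is linear, so it is smooth whatever the norms are. Adding $\delta(\|x-\bar x\|^p-\|y-\bar y\|^p)$ with $\delta>0$ and $p\ge1$ makes the saddle point $\bar z=(\bar x,\bar y)$ strong. Indeed, the resulting function $L$ satisfies
$$G_L(z)\ge\Phi_L(z,\bar z)\ge\delta(\|x-\bar x\|^p+\|y-\bar y\|^p),$$
so $G_L(z_n)\to0$ implies $z_n\to\bar z$.

We say that $K$ satisfies the *Dini condition* if $\gamma_K(r)/r^2$ is integrable on some interval $(0,r_0)$. In that case $\gamma_K(r)/r\to0$ as $r\to0$, since $\gamma_K(r)/(2r)\le\int_r^{2r}\gamma_K(s)s^{-2}\,ds$.

**Theorem 3.3.** *Let $K$ be a saddle function on $C\times D$ satisfying the Dini condition. Then:*

*(i) if $K$ has a value, then $K^{z^*}$ has a saddle point for some $z^*$ of arbitrarily small norm;*

*(ii) the domain of $T_K$ is dense in $C\times D$;*

*(iii) $T_K$ is maximal monotone.*

*Proof.* (i) In Theorem 3.1, first choose $\lambda$ so that $I$ is small, and then choose $\varepsilon$ so that $\varepsilon/\lambda$ is small.

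(ii) Let $z_1\in C\times D$. A lower semi-continuous convex function has $\tfrac13$-subgradients at each point of its domain. Applying this in each variable, we find $z_1^*$ such that
$$\Phi_K(z_1,w)\le\tfrac23+\langle z_1^*,z_1-w\rangle\qquad\forall w\in C\times D.\tag{4}$$
By Lemma 2.1, linear perturbations do not increase $\gamma_K$. Apply Theorem 3.1 to $K^{z_1^*}$ at $z_1$, with $\varepsilon=1$ and $\lambda$ small. It gives a point of the domain of $T_K$ within distance $\lambda$ of $z_1$.

(iii) Let $(z_0,z_0^*)$ be monotonically related to the graph of $T_K$. Replacing $K$ by $K^{z_0^*}$, we may assume $z_0^*=0$, so that
$$\langle z^*,z-z_0\rangle\ge0\qquad\text{whenever }z^*\in T_K(z).\tag{5}$$
We must show that $z_0$ is a saddle point of $K$.

*Step 1: $z_0\in C\times D$.* Assume the contrary. By the Bishop-Phelps theorem [2], a closed convex set is the intersection of its supporting half-spaces. So there are $z_1\in C\times D$ and a continuous linear functional $n^*$ such that
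$$\langle n^*,w\rangle\le\langle n^*,z_1\rangle<\langle n^*,z_0\rangle\qquad\forall w\in C\times D.$$
Choose $z_1^*$ as in (4). Then (4) also holds with $z_1^*+tn^*$ in place of $z_1^*$, for every $t\ge0$.

Apply Theorem 3.1 to the corresponding perturbations of $K$, with $\varepsilon=1$ and one fixed small $\lambda$. We obtain $w_t^*\in T_K(w_t)$ such that $w_t$ and $w_t^*-tn^*$ are bounded independently of $t$. Hence
$$\langle w_t^*,w_t-z_0\rangle\le t\langle n^*,z_1-z_0\rangle+O(1)\to-\infty\qquad(t\to\infty),$$
contrary to (5).

*Step 2: $G_K(z_0)=0$.* Otherwise there are $c>0$ and $w_0\in C\times D$ with
$$\Phi_K(z_0,w_0)>3c\|w_0-z_0\|.\tag{6}$$
Write $z_0=(x_0,y_0)$. Let $\psi(z)=2c\|z-z_0\|$ on $B(x_0,r)\times B(y_0,r)$, and $\psi=+\infty$ elsewhere. Consider
$$L(x,y)=K(x,y)+2c\|x-x_0\|-2c\|y-y_0\|$$
on $(C\cap B(x_0,r))\times(D\cap B(y_0,r))$. Lemma 2.1 gives $\gamma_L\le\gamma_K$ and $\inf G_L\le\gamma_K(2r)$.

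Apply Theorem 3.1 to $L$ with $\lambda=r$ and $\varepsilon=\gamma_K(2r)+r^2$. If $r$ is small enough, we obtain $e^*\in T_L(\bar z)$ with $\|e^*\|\le c$. The function $\psi$ is continuous at $z_0\in C\times D$, so the sum rule in each variable gives
$$e^*=z^*+j^*,\qquad z^*\in T_K(\bar z),\quad j^*\in\partial\psi(\bar z).$$
Since $\langle j^*,\bar z-z_0\rangle\ge\psi(\bar z)-\psi(z_0)=2c\|\bar z-z_0\|$, condition (5) yields
$$0\le\langle z^*,\bar z-z_0\rangle\le-c\|\bar z-z_0\|.$$
Thus $\bar z=z_0$. Then $\|j^*\|\le2c$ and $\|z^*\|\le3c$, so (1) contradicts (6). $\square$

## 4. SHARPNESS OF THE DINI CONDITION

By a *modulus* we mean a concave non-decreasing function $\omega:[0,\infty)\to[0,\infty)$. For such a function, $\omega(r)/r$ is non-increasing.

**Theorem 4.1.** *Suppose that neither $C$ nor $D$ is boundedly weakly compact, and let $\omega$ be a modulus with $\int_0^1\omega(r)\,dr/r=\infty$. Then there are non-empty bounded closed convex sets $C_0\subset C$, $D_0\subset D$ and a saddle function $K$ on $C_0\times D_0$ such that:*

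*(i) $K$ is bounded and Hölder continuous of every order less than $1$;*

*(ii) $K$ has the value $0$;*

*(iii) $T_K(z)=\emptyset$ for every $z$;*

*(iv) $\gamma_K(r)\le r\omega(r)$ for every $r>0$.*

*Proof. Step 1: the sets.* Let $S$ be the set of probability sequences $a=(a_i)_{i\ge1}$, and let $e_N\in S$ be the unit mass at $N$. We denote the tails of $a,b\in S$ by
$$A_j=\sum_{i\ge j}a_i,\qquad B_j=\sum_{i\ge j}b_i,$$
and put $d(a,b)=\sup_j|A_j-B_j|$.

Choose a bounded closed convex set $C'\subset C$ which is not weakly compact. We use the Kadec-Pełczyński criterion ([1], Theorem 1.5.6): a bounded set which is bounded away from $0$ and is not relatively weakly compact contains a basic sequence. Thus $C'\times\{1\}\subset X\times\mathbb R$ contains a basic sequence $((x_i,1))_{i\ge1}$.

Let $C_0$ be the closed convex hull of the points $x_i$. Each $x\in C_0$ has an expansion
$$(x,1)=\sum_ia_i(x)(x_i,1).$$
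The coefficients are non-negative, by continuity of the coordinate functionals, and the last coordinate shows that their sum is $1$. So $x\mapsto a(x)$ is an affine map from $C_0$ to $S$ with $a(x_N)=e_N$. The partial sum projections are uniformly bounded, so for some $M\ge1$,
$$d(a(x),a(x'))\le M\|x-x'\|\qquad\forall x,x'\in C_0.\tag{7}$$
In the same way we obtain points $y_i$, a set $D_0\subset D$ and a map $b:D_0\to S$. We may use the same constant $M$.

*Step 2: the function.* Put
$$\tau_m=2^{-m},\qquad c_m=\omega(\tau_m)-\tfrac12\omega(\tau_{m-1})\quad(m\ge1).$$
Then $0\le c_m\le\omega(\tau_m)\le\omega(1)$. Moreover,
$$\sum_{m=1}^nc_m\ge\frac12\sum_{m=1}^n\omega(\tau_m)-\frac12\omega(1),$$
so the assumption on $\omega$ gives $\sum_mc_m=\infty$.

For $m\ge1$ and $a,b\in S$ define the following quantities, suppressing their dependence on $m$:
$$\rho=\tau_m(1-A_m),\qquad U_j=\min\{A_j,\rho\},\qquad u_j=U_j-U_{j+1},$$
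$$\sigma=\tau_m(1-B_m),\qquad V_j=\min\{B_j,\sigma\},\qquad v_j=V_j-V_{j+1}.$$
Thus $(u_j)$ is the part of $a$ of total mass $\rho$ lying farthest to the right, and $(v_j)$ is the part of $b$ of mass $\sigma$ lying farthest to the right. We let these two parts play Wald's game:
$$k_m(a,b)=\frac1{\tau_m}\sum_{i,j}\operatorname{sgn}(j-i)\,u_iv_j=\frac1{\tau_m}\sum_jv_j(\rho-U_j-U_{j+1}).\tag{8}$$

The first expression shows that
$$k_m(a,b)=-k_m(b,a),\qquad |k_m(a,b)|\le\tau_m(1-A_m)(1-B_m).\tag{9}$$
In the second expression, $\rho$ is affine in $a$, each $U_j$ is concave in $a$, and $v_j\ge0$. Hence $k_m$ is convex in $a$, and by (9) it is concave in $b$. Since $\sum_jv_j=\sigma\le\tau_m$, we also have
$$|k_m(a,b)-k_m(a',b)|\le3d(a,a').\tag{10}$$

Define
$$F=\sum_{m\ge1}c_mk_m,\qquad K(x,y)=\frac{F(a(x),b(y))}{24M^2}.$$
The series converges uniformly by (9). For $0<\alpha<1$, (9) and (10) give
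$$|F(a,b)-F(a',b)|\le3\omega(1)\,d(a,a')^\alpha\sum_m\tau_m^{1-\alpha}.$$
Together with antisymmetry and (7), this shows that $K$ is a saddle function and proves (i).

If $a=e_N$, then $A_m=1$ for $m\le N$. So (9) gives $|F(e_N,b)|\le\omega(1)2^{-N}$ for all $b$, and likewise $|F(a,e_N)|\le\omega(1)2^{-N}$ for all $a$. Therefore
$$\sup_{D_0}|K(x_N,\cdot)|\to0,\qquad\sup_{C_0}|K(\cdot,y_N)|\to0,\tag{11}$$
which proves (ii).

*Step 3: proof of (iii).* Fix $(x,y)\in C_0\times D_0$, and put $a=a(x)$, $b=b(y)$. For all large $m$ we have $A_m,B_m\le\frac12$. For these $m$ the masses $\rho,\sigma$ are positive, and we can define
$$i_m=\max\{i:A_i\ge\rho\},\qquad j_m=\max\{j:B_j\ge\sigma\}.$$
The series $\sum c_m$ diverges either over those $m$ with $i_m\le j_m$ or over those with $j_m\le i_m$. By antisymmetry the two cases differ only by an exchange of the players. So assume that $\sum_{m\in J}c_m=\infty$, where
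$$J=\{m:\ A_m\le\tfrac12,\ B_m\le\tfrac12,\ i_m\le j_m\}.$$
We show that $K(\cdot,y)$ has no subgradient at $x$. Since $v_j=0$ for $j<j_m$,
$$m\in J,\ v_j>0\quad\Longrightarrow\quad A_{j+1}<\rho\le\tfrac12 .\tag{12}$$

For $0<s<1$ put $a^{s,N}=(1-s)a+se_N$. When $N\ge\max\{j,m\}$, the quantities $\rho$ and $U_j$ computed for $a^{s,N}$ are, respectively, $(1-s)\rho$ and
$$U_j^s=\min\{A_j+s(1-A_j),\ (1-s)\rho\}\ge U_j-s\rho .$$
By (8) and dominated convergence, the limit
$$h(s)=F(a,b)-\lim_{N\to\infty}F(a^{s,N},b)$$
exists and satisfies
$$h(s)=\sum_m\frac{c_m}{\tau_m}\sum_jv_j\big(s\rho+U_j^s-U_j+U_{j+1}^s-U_{j+1}\big)\ge\sum_m\frac{c_m}{\tau_m}\sum_jv_j\big(U_{j+1}^s-U_{j+1}\big).$$

The quotients $(U_{j+1}^s-U_{j+1})/s$ are at least $-\rho$, and
$$\sum_m\frac{c_m}{\tau_m}\sum_jv_j\rho\le\sum_mc_m\tau_m\le\omega(1).$$
If $m\in J$ and $v_j>0$, then by (12) the quotient tends to $1-A_{j+1}\ge\frac12$ as $s\to0$. Also $\sum_jv_j=\sigma\ge\tau_m/2$ for $m\in J$. Fatou's lemma now gives
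$$\liminf_{s\to0}\frac{h(s)}s\ge\frac14\sum_{m\in J}c_m-\omega(1)=\infty .$$

On the other hand, $a^{s,N}=a(x+s(x_N-x))$. A subgradient $x^*$ of $K(\cdot,y)$ at $x$ would therefore give $h(s)\le24M^2s\|x^*\|\operatorname{diam}C_0$. This is impossible, and (iii) follows.

*Step 4: proof of (iv).* For $t>0$ put
$$E(t)=\sum_m\frac{c_m}{\tau_m}\min\{t,\tau_m\}^2 .$$
We have $c_m/\tau_m=\omega(\tau_m)/\tau_m-\omega(\tau_{m-1})/\tau_{m-1}$. So the terms with $\tau_m\ge t$ telescope, and their sum is at most $t\omega(t)$. The remaining terms sum to at most $\omega(t)\sum_{\tau_m<t}\tau_m\le2t\omega(t)$. Hence
$$E(t)\le3t\omega(t).\tag{13}$$

Let $P\subset C_0$ and $Q\subset D_0$ be non-empty closed convex sets of diameter at most $r$, and put $t=2Mr$. The tails of any fixed element of $S$ tend to zero. By (7), for all large $N$ we therefore have
$$A_N\le t,\quad B_N\le t\qquad\forall a\in a(P),\ \forall b\in b(Q).$$
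For such $N$ let $\pi a=(a_1,\dots,a_{N-1},A_N,0,\dots)$, and put
$$F_N(a,b)=\sum_{m\le N}c_mk_m(\pi a,\pi b).$$
This is the composition of the affine map $(\pi,\pi)$ with a Lipschitz convex-concave function on a product of two finite-dimensional simplices. Sion's theorem, applied to the closures of $\pi a(P)$ and $\pi b(Q)$, shows that $F_N$ has zero duality gap on $a(P)\times b(Q)$.

For $m\le N$, applying $\pi$ does not change $\rho$ or $\sigma$. It only moves the masses $u_i,v_j$ with indices at least $N$ to the index $N$. Thus on $a(P)\times b(Q)$,
$$|k_m(a,b)-k_m(\pi a,\pi b)|=\frac1{\tau_m}\Big|\sum_{i,j\ge N}\operatorname{sgn}(j-i)u_iv_j\Big|\le\frac{U_NV_N}{\tau_m}\le\frac{\min\{t,\tau_m\}^2}{\tau_m}.$$
It follows that $|F-F_N|\le E(t)+\omega(1)2^{-N}$ on that set. Letting $N\to\infty$ and using (13), we obtain
$$24M^2\operatorname{gap}(K;P,Q)\le2E(2Mr)\le12Mr\,\omega(2Mr)\le24M^2r\omega(r).\qquad\square$$

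**Corollary 4.2.** *Let $\omega$ be a modulus. Let $\mathcal K$ be the class of all saddle functions $K$, defined on products of non-empty closed convex subsets of $C$ and $D$, such that $\gamma_K(r)\le r\omega(r)$ for all $r>0$. The following are equivalent:*

*(a) $\int_0^1\omega(r)\,dr/r<\infty$, or one of $C,D$ is boundedly weakly compact;*

*(b) every $K\in\mathcal K$ with a value has arbitrarily small linear perturbations with a saddle point;*

*(c) $T_K$ is maximal monotone for every $K\in\mathcal K$;*

*(d) $T_K$ has non-empty graph for every $K\in\mathcal K$.*

*Proof.* By Theorem 3.3 and Remark 2.2, (a) implies (b) and (c). Clearly (c) implies (d). If (a) fails, the function of Theorem 4.1 violates both (b) and (d). $\square$

## 5. APPLICATIONS TO THE PERTURBED MINIMAX THEOREM

The function of Theorem 4.1 is defined on subsets of $C$ and $D$, and it is not Lipschitz. To obtain a Lipschitz example on the given sets, we show that the usual Lipschitz regularization creates no new approximate critical points.

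**Lemma 5.1.** *Let $C_0\subset C$ be non-empty, closed and convex, and let $K$ be a saddle function on $C_0\times D$ such that each $K(\cdot,y)$ is bounded below. Then*
$$K_1(x,y)=\inf_{u\in C_0}\{K(u,y)+\|x-u\|\}$$
*is a saddle function on $C\times D$. For $0\le\mu<1$, every $(0,\mu)$-saddle point of $K_1$ lies in $C_0\times D$ and is a $(0,\mu)$-saddle point of $K$.*

*Proof.* The function $K_1$ is finite, and it is convex and $1$-Lipschitz in $x$. As an infimum of concave upper semi-continuous functions of $y$, it is concave and upper semi-continuous in $y$. Also $K_1\le K$ on $C_0\times D$.

Let $(x,y)$ satisfy (2) for $K_1$. Then
$$K_1(x,y)\le K(u,y)+\mu\|u-x\|\qquad\forall u\in C_0.\tag{14}$$
Since $\mu<1$, every minimizing sequence in the definition of $K_1(x,y)$ converges to $x$. Hence $x\in C_0$, and lower semi-continuity gives $K_1(x,y)=K(x,y)$. So (14) is the first inequality of (2) for $K$.

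For the second inequality, let $v\in D$, $0<s<1$ and $y_s=y+s(v-y)$. Concavity and (14) give, for every $u\in C_0$,
$$K(u,y_s)+\|u-x\|\ge(1-s)K(x,y)+sK(u,v)+(1-\mu)\|u-x\|.$$
Take the infimum over $u$ and use $K_1(x,y_s)\le K(x,y)+\mu s\|v-y\|$. After division by $s$ this yields
$$\inf_{u\in C_0}\Big\{K(u,v)+\frac{1-\mu}s\|u-x\|\Big\}\le K(x,y)+\mu\|v-y\|.$$
As $s\to0$, the left-hand side tends to $K(x,v)$, because $K(\cdot,v)$ is lower semi-continuous and bounded below. $\square$

**Theorem 5.2.** *For non-empty closed convex sets $C\subset X$ and $D\subset Y$, exactly one of the following holds.*

*(A) One of $C,D$ is boundedly weakly compact. In this case every saddle function on $C\times D$ with a value has arbitrarily small linear perturbations with a saddle point.*

*(B) There is a convex-concave function $L:X\times Y\to\mathbb R$, $1$-Lipschitz in each variable, which has the value $0$ on $C\times D$ and has the following property. If $\Delta:C\times D\to\mathbb R$ is Lipschitz with a constant less than $1$ in a neighborhood of a point $z$, then $z$ is not a saddle point of $L+\Delta$ on $C\times D$.*

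*Proof.* If one of the sets is boundedly weakly compact, the assertion in (A) follows from Remark 2.2 and Theorem 3.3, and it excludes (B).

Otherwise take $K$, $C_0$, $D_0$ from Theorem 4.1, with $\omega\equiv1$. For $x\in X$, $v\in D_0$ and $y\in Y$ put
$$K_1(x,v)=\inf_{u\in C_0}\{K(u,v)+\|x-u\|\},\qquad L(x,y)=\sup_{v\in D_0}\{K_1(x,v)-\|y-v\|\}.$$
Since $K$ is bounded, each $K_1(x,\cdot)$ is bounded. So $L$ is finite, convex-concave and $1$-Lipschitz in each variable. Moreover,
$$\sup_YL(x_N,\cdot)=\sup_{D_0}K_1(x_N,\cdot)\le\sup_{D_0}K(x_N,\cdot),$$
$$\inf_XL(\cdot,y_N)\ge\inf_XK_1(\cdot,y_N)=\inf_{C_0}K(\cdot,y_N).$$
By (11), $L$ has the value $0$ on $C\times D$.

Suppose that $z$ is a saddle point of $L+\Delta$, where $\Delta$ has Lipschitz constant $\mu<1$ near $z$. Then $\Phi_L(z,w)\le\mu\|w-z\|$ for $w\in C\times D$ near $z$, and by concavity for all $w\in C\times D$. Lemma 5.1, with the players exchanged, shows that $z$ is a $(0,\mu)$-saddle point of $K_1$ on $C\times D_0$. A second application shows that it is a $(0,\mu)$-saddle point of $K$ on $C_0\times D_0$. Hence $T_K(z)\ne\emptyset$, contrary to Theorem 4.1. $\square$

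In (B), the perturbation $\Delta$ need not be convex-concave, smooth, or a sum of terms for the individual players. The constant $1$ is exact, since every point is a saddle point of some $L^{z^*}$ with $\|z^*\|\le1$.

In the next statement, closed proper saddle functions are understood in the extended-real-valued sense of [14].

**Corollary 5.3.** *For Banach spaces $X$ and $Y$ the following are equivalent:*

*(a) $X$ or $Y$ is reflexive;*

*(b) the subdifferential operator of every closed proper saddle function on $X\times Y$ is maximal monotone;*

*(c) every closed proper saddle function on $X\times Y$ has a subgradient at some point;*

*(d) for every Lipschitz convex-concave function $L:X\times Y\to\mathbb R$ with a value, $0$ belongs to the closure of the range of $T_L$.*

*Proof.* The implication (a)$\Rightarrow$(b) is Rockafellar's theorem [14], and (b)$\Rightarrow$(c) is immediate. The equivalence of (a) and (d) is Theorem 5.2 with $C=X$ and $D=Y$.

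If (a) fails, take $K$ on $C_0\times D_0$ from Theorem 4.1. Extend it by $+\infty$ when $x\notin C_0$ and $y\in D_0$, and by $-\infty$ when $y\notin D_0$. Since $K$ is continuous and the two sets are closed, this standard extension is a closed proper saddle function. Its subdifferential operator is $T_K$, whose graph is empty. So (c) fails. $\square$

*Remark 5.4.* For games which are not zero-sum, even weak compactness cannot replace the compactness assumed in [7], Theorem 4.1. Let $C$ and $D$ be any two non-compact closed convex sets. By Klee [11], there are homeomorphic embeddings $\alpha:[0,\infty)\to C$ and $\beta:[0,\infty)\to D$ with closed images. By Tietze's theorem, their inverses extend to continuous functions $s:C\to[0,\infty)$ and $t:D\to[0,\infty)$.

Choose a continuous function $h$ on $[0,\infty)$ with $h(\tau)>\tau$ for all $\tau$ and $\|\alpha(h(n))-\alpha(n)\|\to0$. Consider the costs
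$$f_1(x,y)=\|x-\alpha(h(t(y)))\|,\qquad f_2(x,y)=\|y-\beta(s(x))\|.$$
Each is non-negative, convex in its player's own variable, and equi-continuous in the other variable. The points $(\alpha(n),\beta(n))$ are $\varepsilon_n$-equilibria with $\varepsilon_n\to0$.

After perturbations with Lipschitz constants less than $1$, a Nash equilibrium would still have to satisfy $f_1=f_2=0$. This gives $s(x)=h(t(y))=h(s(x))$, which is impossible.
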